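# How Much Dominance Does a Warehouse Need? Assortment Selection Under Approximately Dominant Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A local warehouse stores $K$ of $N$ products and pays a spillover or order-splitting cost on every order it cannot fill. For size-based costs (increasing, in the case of splitting), Li, Lin and Liu (2024) proved that storing the most popular products is optimal if demand has a dominant ranking, meaning that replacing a product by a higher-ranked one never makes an order less likely. We allow such a replacement to lower the probability by a factor of up to $\gamma$, and we impose the condition only within each of $m$ given categories. **Methodology:** For all fixed $\gamma$ and $m$ and explicitly listed demand, we give a deterministic polynomial-time approximation scheme. It covers size-based spillover costs and increasing concave splitting costs, with no bound on the order size. For bounded order size, it covers every fixed increasing size-based splitting cost that charges for the first missing product. For every $\gamma>1$, exact optimization is NP-hard, and the remaining nonzero increasing size-based splitting costs admit no such scheme under the Almost-Exponential Time Hypothesis. **Managerial implications:** Consider one category, orders of size at most $L$, and the probability of an unfilled order as the cost. Following the ranking loses at most a factor $\gamma$. Following popularity has a worst-case ratio within an additive constant of $1+L(\gamma-1)/(\gamma+1)$. The two rules are equally good under exact dominance, but only the first is robust when orders are large.

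**Key words:** warehouse assortment selection, dominant indexing, marginal choice probability, approximation schemes

## 1. Introduction

Fast delivery depends on small warehouses located near customers. Such a warehouse carries only part of the catalog, so some orders must be sent elsewhere or split. Because orders contain several products, the value of storing one product depends on which others are stored, and choosing the best assortment is NP-hard.

Li et al. (2024) identified a condition that removes this difficulty. They call a ranking of the products *dominant* if moving from an order to a higher-ranked order of the same size never lowers its probability. Their main optimality result (their Theorem 3), which we call the *dominance theorem*, states that a dominant ranking sorts products by popularity. It also states that the first $K$ products are optimal for every size-based spillover cost and every increasing size-based splitting cost. Storing the $K$ most popular products is their marginal choice indexing (MCI) policy.

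Dominance is demanding. It compares every pair of products in every possible basket, and the theorem gives no guarantee if one comparison fails by one percent. We allow every comparison to fail by a factor $\gamma$, and we require no comparison between products in different categories. Our contributions are the following.

First, our main result (Theorem 1) shows that, for any fixed $\gamma$ and any fixed number of given categories, an assortment within a factor $1+\varepsilon$ of the minimum cost can be computed in polynomial time from the list of orders. For spillover costs and increasing concave splitting costs, the exponent of the running time does not depend on the order size. For bounded order size, the result covers every fixed increasing size-based splitting cost that charges for the first missing product.

Second, we show that the loss of $\varepsilon$ and the last restriction are both necessary for every $\gamma>1$ (Theorem 2). Exact optimization is NP-hard, even with two products per order. If the first missing product is free, no approximation scheme exists under the Almost-Exponential Time Hypothesis. For bounded order size and under this hypothesis, these results decide the existence of a scheme for every cost function in the dominance theorem.

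Third, we bound the loss from storing only top-ranked products in each category (Theorem 3). It is at most a factor $\gamma$ for spillover costs and increasing concave splitting costs, and this factor is sharp.

Finally, for a single category, we bound the loss of the MCI policy itself (Theorem 4). At $\gamma=1$ we recover the optimality guarantee of the dominance theorem. For every $\gamma>1$, the worst-case ratio for the probability of an unfilled order grows linearly with the order size, and we determine the slope exactly.

Section 2 reviews related work, and Section 3 presents the model. Section 4 gives the approximation scheme and its limits. Section 5 studies indexing policies, and Section 6 concludes. Proofs are in Section EC.1.

## 2. Literature Review

### 2.1. Warehouse Assortment Selection

The model, the two types of cost, and the notion of dominance are due to Li et al. (2024), the closest earlier work. They prove NP-hardness through the densest $k$-subgraph problem and verify dominance for several choice models under ordering assumptions. Lin et al. (2025) study multiple warehouses using a second-order dominance condition.

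Shen et al. (2025) prove that the MCI policy attains a fraction $\alpha$ of the optimal fill rate, where $\alpha$ is the smallest share of single-product orders among the stored products. Their bound needs no dominance, but it vanishes when all orders contain several products. It is not comparable with our bounds, which concern the cost. To our knowledge, no earlier work gives guarantees under approximate dominance.

### 2.2. Submodular Minimization and Dense Instances

With spillover costs, the problem is a case of submodular minimization under a cardinality lower bound. The general guarantee for that class is $O(\sqrt{N/\log N})$ (Svitkina and Fleischer 2011). Even minimizing the probability of an unfilled order admits no constant factor unless NP has subexponential algorithms (Khot and Saket 2016). Iyer et al. (2013) obtain better factors under bounded curvature, and our Theorem 3 is in a similar spirit.

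Approximation schemes are known for dense and core-dense problems of fixed arity (Arora et al. 1999, Frieze and Kannan 1999, Fernandez de la Vega et al. 2005). Bernasconi et al. (2026) give quasi-polynomial additive schemes for polynomials of fixed degree, including the densest $k$-subhypergraph problem.

We borrow two ideas from this area. One is to replace an optimal solution greedily, block by block (Goldreich et al. 1998, Mathieu and Schudy 2008). The other is to approximate an unknown vector by a short signed sum of test vectors (Frieze and Kannan 1999, Trevisan et al. 2009). Our instances, however, have unbounded arity, weights on arbitrarily many scales, and possibly a tiny optimum. The new steps that handle these features are Lemmas 2–4.

## 3. Model Setting

Let $\mathcal N=\{1,\dots,N\}$. A customer orders the set $T\subseteq\mathcal N$ with probability $\pi(T)$. Let $L$ be the largest order size, and let $\omega_i=\sum_{T\ni i}\pi(T)$ be the marginal choice probability of product $i$. Unless stated otherwise, the input lists the orders of positive probability and all data are rational. We write $T+i$ and $T-i$ for adding and removing a product, and $(x,y]$ for the integers $x+1,\dots,y$. Monotonicity is meant weakly.

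The warehouse stores a set $S$ with $|S|\le K\le N$. Let $G\ge0$ be a set function with $G(\emptyset)=0$. An order $T\not\subseteq S$ costs $G(T)$ under a *type-I* (spillover) cost and $G(T\setminus S)$ under a *type-II* (splitting) cost. The cost is *size-based* if $G(T)$ depends only on $|T|$. With $f(S)$ denoting the expected cost, the problem is
$$\text{(CP)}:\qquad \mathrm{OPT}=\min_{|S|\le K}f(S).$$
The *binary* cost has $G(T)=1$ for all nonempty $T$, so that $1-f(S)$ is the order fill rate. As in the dominance theorem, all type-II costs in this paper are size-based and increasing.

It is convenient to work with the unstocked set $R=\mathcal N\setminus S$. Both types of cost take the form
$$f(S)=F(R):=\sum_T\mu(T)\,c(|T\cap R|).$$
For type I, $\mu(T)=\pi(T)G(T)$ and $c(x)=\min\{x,1\}$. For type II, $\mu=\pi$ and $G(T)=c(|T|)$. In both cases $F$ is increasing. Put $\delta(x)=c(x+1)-c(x)$. For $j\notin A$, the marginal cost of unstocking $j$ is
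$$\Delta_j(A):=F(A+j)-F(A)=\sum_{T\ni j}\mu(T)\,\delta(|T\cap A|).$$

### 3.1. Approximate Dominance

**Definition 1.** Let $\gamma\ge1$. Product $i$ *$\gamma$-dominates* product $j$ if
$$\mu(U+j)\le\gamma\,\mu(U+i)\qquad\text{for all }U\subseteq\mathcal N\setminus\{i,j\}.$$
A ranking is *$\gamma$-dominant* if each product $\gamma$-dominates all later ones. An instance is *$(\gamma,m)$-dominant* if it comes with a partition of $\mathcal N$ into $m$ categories, each having a $\gamma$-dominant ranking.

For size-based costs, it suffices that these inequalities hold for $\pi$. With $\gamma=m=1$, that condition is the dominance of Li et al. (2024), since their comparison of two orders is a sequence of single replacements.

The rankings need not be supplied. Within a category, repeatedly select a product that $\gamma$-dominates all remaining ones. This procedure succeeds whenever a $\gamma$-dominant ranking exists, because the first remaining product in that ranking is always eligible.

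### 3.2. Choice Models

In the *bundle multivariate logit model* (see Tulabandhula et al. 2023), $\pi(T)$ is proportional to $\exp(\sum_{i\in T}V_i+\sum_{\{i,k\}\subseteq T}\beta_{ik})$ for $|T|\le L$. In the *latent-class independent choice model*, a customer of class $k$ buys each product $i$ independently with probability $p_{ki}\in(0,1)$. Write $o_{ki}=p_{ki}/(1-p_{ki})$.

**Proposition 1.** *Suppose the cost is size-based and there are $m$ categories.*

*(i) In the bundle model, rank each category by decreasing $V_i$. Let $\tau\ge0$ satisfy $\beta_{jk}-\beta_{ik}\le\tau$ whenever $i$ precedes $j$ in a category and $k\ne i,j$. Then the instance is $(e^{(L-1)\tau},m)$-dominant.*

*(ii) In the latent-class model, suppose $o_{kj}\le\gamma o_{ki}$ for every class $k$ whenever $i$ precedes $j$ in a category. Then the instance is $(\gamma,m)$-dominant.*

Li et al. (2024) treat $\tau=0$, $m=1$ in (i) and a single class in (ii). Here the interactions may have any pattern, since $\tau=2\max|\beta_{ik}|$ is always valid. The number of classes is unrestricted.

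## 4. Problem Solving

### 4.1. An Approximation Scheme

**Theorem 1.** *Given a $(\gamma,m)$-dominant instance and $\varepsilon\in(0,1]$, a deterministic algorithm finds $S$ with $|S|\le K$ and*
$$f(S)\le(1+\varepsilon)\,\mathrm{OPT},$$
*provided the cost is (i) type-I, (ii) type-II with $c$ concave, or (iii) type-II with $c(1)>0$.*

*In cases (i) and (ii), the running time is $N^{\mathrm{poly}(\gamma m/\varepsilon)}$ times a polynomial in the input length, for every order size. In case (iii), the exponent also depends polynomially on $L$ and $c(L)/c(1)$.*

We treat the three cases together through a smoothness property.

**Definition 2.** For $\Lambda\ge1$, an increasing function $c$ with $c(0)=0$ is *$\Lambda$-regular* if some positive decreasing function $g$ satisfies, for all integers $x\ge0$,
$$(x+1)g(x+1)\le c(x+1),\qquad \delta(x)\le\Lambda g(x+1),\qquad |\delta(x+1)-\delta(x)|\le\Lambda\frac{g(x+2)}{x+2}.$$

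**Lemma 1.** *(i) The function $\min\{x,1\}$ is $4$-regular with $g(x)=1/x$. (ii) If $c$ is concave and nonzero and $\rho\in(0,1]$, one can compute a $(9/\rho)$-regular $\tilde c$ with $c\le\tilde c\le(1+\rho)c$ on $\{0,\dots,N\}$. (iii) If $c(1)>0$, then $c$, held constant beyond $L$, is $\Lambda$-regular for $\Lambda=(L+1)^2c(L)/c(1)$.*

### 4.2. Candidate Assortments for One Category

Throughout this subsection $c$ is $\Lambda$-regular. Fix a category $C$, number its products $1,\dots,n$ by rank, and set
$$b=\lceil6\gamma\Lambda/\varepsilon\rceil,\qquad q=b^8,\qquad \eta=1/(24b^4).$$

The first observation is that, once a block $D$ is unstocked, the products it dominates have small and nearly additive marginal costs.

**Lemma 2.** *Let $D\subseteq A\subseteq\mathcal N$ and $s=|D|\ge1$. Let $X\subseteq\mathcal N\setminus A$ consist of products that are $\gamma$-dominated by every member of $D$.*

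*(i) If $j\in X$ and $A\subseteq A'\subseteq\mathcal N-j$, then $\Delta_j(A')\le\gamma\Lambda F(A)/s$.*

*(ii) If $s\ge2$, then*
$$\Big|F(A\cup X)-F(A)-\sum_{j\in X}\Delta_j(A)\Big|\le\gamma^2\Lambda\,\frac{|X|(|X|-1)}{s^2}\,F(D).$$

Next we estimate these marginal costs without knowing $A$. Let $D=(v,v+s]$ be an interval of $C$. Consider the triples $(T,i,e)$ with $\mu(T)>0$, $i\in T\cap D$ and $e\in\{0,1\}$, weighted by
$$\nu(T,i,e)=\frac{\mu(T)\,g(|T\cap D|)}{2F(D)}.$$
These weights sum to at most one. If $F(D)=0$, there are no triples. Let $\langle\cdot,\cdot\rangle$ be the $\nu$-weighted inner product. For $j\in(v+s,n]$ define
$$u_j(T,i,0)=\frac{\mathbb I(j\in T)}{\gamma},\qquad u_j(T,i,1)=\mathbb I(j\notin T)\,\frac{\mu(T-i+j)}{\gamma\,\mu(T)}.$$
By dominance, $0\le u_j\le1$. A *$D$-score* is a function on $(v+s,n]$ of the form
$$\sigma(j)=\sum_{l=1}^{k}\pm\langle u_{j_l},u_j\rangle,\qquad 0\le k\le\eta^{-2},\quad j_1,\dots,j_k\in(v+s,n].$$
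There are at most $(2n+1)^{\eta^{-2}}$ such scores, however many orders there are.

**Lemma 3.** *Let $\kappa=2\gamma\Lambda F(D)/s$. For every $A$ with $D\subseteq A\subseteq\mathcal N$, some $D$-score $\sigma$ satisfies*
$$|\Delta_j(A)-\kappa\eta\,\sigma(j)|\le2\kappa\eta\qquad\text{for all }j\in(v+s,n]\setminus A.$$
*This remains true if the scores are formed from inner products known only to within $\eta^2$.*

To use these lemmas, we need a near-optimal solution that unstocks a suitably long interval. Call a set $(k,n]$ with $0\le k\le n$ a *suffix*.

**Lemma 4.** *Let $O\subseteq\mathcal N$. Either $O\cap C$ differs from a suffix in at most $4b^2$ products, or there is a set $O'$ with*
$$O'\setminus C=O\setminus C,\qquad |O'|\ge|O|,\qquad F(O')\le(1+\varepsilon/2)F(O),$$
*such that $O'\cap C=D\cup V\cup(p,n]$. Here $D=(v,v+s]$, $s\ge2$, $v+s\le p\le n$, $V\subseteq(v+s,p]$ and $|V|\le2b^3s$.*

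The *candidate list* $\mathcal L_C$ consists of the following subsets of $C$.

- **(a)** All sets that differ from a suffix in at most $4b^2$ products.
- **(b)** All sets $D\cup X_1\cup\dots\cup X_q\cup(p,n]$ obtained as follows. Choose $D=(v,v+s]$ with $s\ge2$, choose $p\ge v+s$, and partition $(v+s,p]$ into possibly empty intervals $I_1,\dots,I_q$. For each $t$, choose a $D$-score and a number $r_t\le|I_t|$. Let $X_t$ be the $r_t$ lowest-scoring products of $I_t$, with ties broken by rank.

**Proposition 2.** *The list $\mathcal L_C$ has $N^{O(b^{16})}$ members. For every $O\subseteq\mathcal N$, some $X\in\mathcal L_C$ satisfies*
$$|X|\ge|O\cap C|\qquad\text{and}\qquad F((O\setminus C)\cup X)\le(1+\varepsilon)F(O).$$

The algorithm of Theorem 1 builds one list per category and unstocks the cheapest feasible union of candidates. Since the inner products are needed only approximately, the orders need not always be listed.

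**Corollary 1.** *Fix $\gamma$, $m$ and $\varepsilon$. For the binary cost and the latent-class model of Proposition 1(ii) with its rankings given, a randomized algorithm finds a $(1+\varepsilon)$-optimal assortment with probability at least $2/3$. Its expected running time is polynomial in the length of the model's description.*

### 4.3. Computational Complexity

The *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts that, for every constant $a>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-a}})$. We use the following case of Manurangsi (2026, Theorem 1). Under Almost-ETH, given an $n$-vertex graph and an integer $k$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $2^{-\sqrt{\log_2 n}}\binom k2$ edges.

**Theorem 2.** *Fix a rational $\gamma>1$ and consider $(\gamma,1)$-dominant instances.*

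*(i) For the binary cost and $L=2$, (CP) is NP-hard, and it has no fully polynomial-time approximation scheme unless P $=$ NP.*

*(ii) Fix a nonzero type-II cost with $c(1)=0$, and let $\ell$ be the least integer with $c(\ell)>0$. Under Almost-ETH, no polynomial-time algorithm approximates (CP) within a constant factor below $\gamma$, even when $L=\ell$.*

*(iii) Under Almost-ETH, no polynomial-time algorithm guarantees a constant fraction above $1/\gamma$ of the optimal fill rate, even when $L=2$.*

Part (iii) explains why Theorem 1 is stated for the cost. For the fill rate, Theorem 1 gives an additive error of at most $\varepsilon$ times the optimal probability of an unfilled order.

## 5. Indexing Policies

### 5.1. Following the Ranking

Call an assortment *ranked* if it contains an initial segment of each category. There are at most $(K+1)^{m-1}$ ranked assortments of size $K$.

**Theorem 3.** *In a $(\gamma,m)$-dominant instance, the best ranked assortment of size $K$ costs at most $\gamma\,\mathrm{OPT}$ for type-I costs and concave type-II costs. It costs at most $\gamma^L\,\mathrm{OPT}$ for every type-II cost.*

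In particular, exact dominance within categories suffices for a ranked assortment to be optimal. The factor $\gamma$ cannot be lowered, even by choosing another approximately dominant ranking.

**Example 1.** Let $N=4$, $K=2$ and $m=1$, with the binary cost. Give the orders $\{1\},\{2\},\{3\},\{4\},\{1,2\}$ probabilities proportional to $1,1,\gamma,\gamma,\xi$, where $\xi>0$. The natural ranking is $\gamma$-dominant. Because of the order $\{1,2\}$, every ranking that is dominant with a finite factor starts with products 1 and 2. Finally, $f(\{1,2\})/f(\{3,4\})=2\gamma/(2+\xi)$, which tends to $\gamma$ as $\xi\to0$. □

### 5.2. Following Popularity

When $\gamma>1$, a $\gamma$-dominant ranking need not sort products by popularity. Let $S^{\mathrm{MCI}}$ consist of $K$ products with the largest $\omega_i$, with ties broken arbitrarily. Set $\bar c=\max_{|T|\le L}G(T)$ for a type-I cost and $\bar c=\max_{x<L}\delta(x)$ for a type-II cost.

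**Theorem 4.** *Suppose $\mathcal N$ has a ranking that is $\gamma$-dominant for $\pi$, and let $\theta=(\gamma-1)/(\gamma+1)$.*

*(i) For every size-based cost of either type and every $S$ with $|S|=K$,*
$$f(S^{\mathrm{MCI}})-f(S)\le\Big(1-\frac1\gamma\Big)\,\bar c\sum_{i\in S^{\mathrm{MCI}}\setminus S}\omega_i.$$

*(ii) For the binary cost, $f(S^{\mathrm{MCI}})\le\big(1+\theta(L+1)\big)\,\mathrm{OPT}$.*

*(iii) For the binary cost, $\gamma>1$ and $L\ge2$, the supremum of $f(S^{\mathrm{MCI}})/\mathrm{OPT}$ over such instances is at least $1+\theta L-(\gamma/(\gamma+1))^L$.*

For instance, with $\gamma=1.1$ and $L=50$, following the ranking costs at most 10% more than the optimum, whereas following popularity can cost more than three times the optimum. The reason is that popularity counts a large order once for each product in it, although that order can be lost only once.

## 6. Conclusion and Future Research Directions

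Dominance up to any constant factor, within any constant number of given categories, is enough for an approximation scheme under the costs of Theorem 1. The MCI policy is less stable: for every $\gamma>1$, its worst-case ratio grows linearly with the order size.

Two limitations remain. The exponent in Theorem 1 is far too large for direct use, so Theorem 3 is the practical guarantee. A scheme whose exponent is independent of $\varepsilon$ would be of interest. In addition, a finite $\gamma$ requires that upgrading an order of positive weight gives another order of positive weight. The condition therefore suits fitted choice models better than sparse order histories, and extending the scheme to raw samples is a natural next step.

# Electronic Companion

## EC.1. Proofs of Statements

**Proof of Proposition 1.** Let $i$ precede $j$ in a category, and let $U\subseteq\mathcal N\setminus\{i,j\}$.

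(i) If $|U|\ge L$, both probabilities vanish. Otherwise
$$\frac{\pi(U+j)}{\pi(U+i)}=\exp\Big(V_j-V_i+\sum_{k\in U}(\beta_{jk}-\beta_{ik})\Big)\le e^{(L-1)\tau}.$$

(ii) Within class $k$, the corresponding ratio is $o_{kj}/o_{ki}\le\gamma$. Averaging the probabilities over classes gives $\pi(U+j)\le\gamma\pi(U+i)$. □

**Proof of Lemma 1.** (i) The only nonzero increment is $\delta(0)=1$, so the three inequalities hold with $\Lambda=4$.

(ii) On $\{0,\dots,N\}$ we have $c(x)=\sum_{k=1}^N\alpha_k\min\{x,k\}$, where $\alpha_k=\delta(k-1)-\delta(k)\ge0$ for $k<N$ and $\alpha_N=\delta(N-1)\ge0$. Let $c_k(x)$ be the average of $\min\{x,k'\}$ over the integers $k'\in[k,(1+\rho)k]$. There are more than $\rho k$ such integers. Set $\tilde c=\sum_k\alpha_kc_k$ and $g(x)=\tilde c(x)/x$. Then $c\le\tilde c\le(1+\rho)c$. Concavity of $\tilde c$ makes $g$ decreasing and gives the first two inequalities of Definition 2.

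The second difference $c_k(x+2)-2c_k(x+1)+c_k(x)$ vanishes unless $k\le x+1\le(1+\rho)k$. In that range its absolute value is at most $1/(\rho k)$, while $x+2\le3k$ and $c_k(x+2)\ge k$. Its absolute value is therefore always at most $(9/\rho)\,c_k(x+2)/(x+2)^2$. Summing with the weights $\alpha_k$ gives the third inequality.

(iii) Take $g(x)=c(1)/x$. Both $\delta(x)$ and $|\delta(x+1)-\delta(x)|$ are at most $c(L)$, and both vanish for $x\ge L$. □

**Proof of Lemma 2.** For $i\in D$, $j\in X$ and $T\ni j$, define
$$\psi_{ji}(T)=\begin{cases}T&\text{if }i\in T,\\ T-j+i&\text{otherwise.}\end{cases}$$
This map is injective, because the image contains $j$ exactly in the first case. The image contains $i$, and $\mu(T)\le\gamma\,\mu(\psi_{ji}(T))$.

(i) We have $|\psi_{ji}(T)\cap A|\le|T\cap A'|+1$, so $\delta(|T\cap A'|)\le\Lambda g(|\psi_{ji}(T)\cap A|)$. Hence, for each $i\in D$,
$$\Delta_j(A')\le\gamma\Lambda\sum_{T\ni i}\mu(T)\,g(|T\cap A|).$$
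Average over $i\in D$ and use $|T\cap D|\,g(|T\cap A|)\le c(|T\cap A|)$.

(ii) Put $\varphi(x)=g(x)/x$, which is decreasing. For an order $T$, let $a=|T\cap A|\ge|T\cap D|$ and $y=|T\cap X|$. By regularity,
$$|c(a+y)-c(a)-y\delta(a)|\le\sum_{l=0}^{y-1}|\delta(a+l)-\delta(a)|\le\Lambda\binom y2\varphi(|T\cap D|+2).$$
The quantity to be bounded is thus at most
$$\Lambda\sum_{\{j,j'\}\subseteq X}\ \sum_{T\ni j,j'}\mu(T)\,\varphi(|T\cap D|+2),$$
where the outer sum is over pairs of distinct products.

Fix such a pair and distinct $i,i'\in D$. On sets containing $j$ and $j'$, the map $\psi_{j'i'}\circ\psi_{ji}$ is injective. Its images contain $i$ and $i'$. It lowers $\mu$ by at most a factor $\gamma^2$ and raises $|T\cap D|$ by at most two. The inner sum is therefore at most $\gamma^2\sum_{T\ni i,i'}\mu(T)\varphi(|T\cap D|)$.

Now average over the $s(s-1)$ ordered pairs $(i,i')$. Since $k(k-1)\varphi(k)\le c(k)$, the inner sum is at most $\gamma^2F(D)/(s(s-1))\le2\gamma^2F(D)/s^2$. Summing over the $\binom{|X|}2$ pairs finishes the proof. □

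**Proof of Lemma 3.** If $F(D)=0$, no order of positive weight meets $D$. By the map $\psi_{ji}$, none contains a product $j\in(v+s,n]$ either. Thus $\Delta_j(A)=0$ and the claim holds.

Assume $F(D)>0$ and define
$$h(T,i,e)=\frac{\delta(|T\cap A|-e)}{\Lambda\,g(|T\cap D|)}.$$
Since $|T\cap A|-e+1\ge|T\cap D|\ge1$, regularity gives $0\le h\le1$. For $j\in(v+s,n]\setminus A$,
$$2\gamma\Lambda F(D)\,\langle u_j,h\rangle=\sum_{i\in D}\Bigg[\sum_{T\ni i,j}\mu(T)\,\delta(|T\cap A|)+\sum_{T\ni i,\ T\not\ni j}\mu(T-i+j)\,\delta(|T\cap A|-1)\Bigg].$$
Sets with $\mu(T)=0$ may be included in the last sum, because dominance then gives $\mu(T-i+j)=0$.

In that sum, $T'=T-i+j$ ranges over all sets that contain $j$ but not $i$, and $|T'\cap A|=|T\cap A|-1$. Each bracket therefore equals $\Delta_j(A)$, and
$$\Delta_j(A)=\kappa\,\langle u_j,h\rangle.\tag{EC.1}$$

Note that $\|h\|\le1$ and $\|u_j\|\le1$. Start from $\hat h=0$. While some $j\in(v+s,n]$ has $|\langle u_j,h-\hat h\rangle|>\eta$, add $\pm\eta u_j$ to $\hat h$, using the sign of that inner product. Each step lowers $\|h-\hat h\|^2$ by more than $2\eta^2-\eta^2=\eta^2$, so there are at most $\eta^{-2}$ steps.

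At termination, $\langle u_j,\hat h\rangle=\eta\sigma(j)$ for a $D$-score $\sigma$, and $|\langle u_j,h\rangle-\eta\sigma(j)|\le\eta$ for all $j$. Errors of at most $\eta^2$ in the inner products change $\eta\sigma(j)$ by at most a further $\eta$. The claim follows from (EC.1). □

**Proof of Lemma 4.** Let $k=n-|O\cap C|$ and $d=|O\cap(0,k]|$. Exactly $d$ products of $(k,n]$ lie outside $O$. If $d<2b^2$, the first alternative holds.

Otherwise let $s=\lfloor d/b^2\rfloor\ge2$, and define four sets.

- $H$ consists of the first $bs$ members of $O\cap C$. Let $v$ be the last of them.
- $D=(v,v+s]$. The set $O\cap(v,k]$ has $d-bs\ge s$ members, so $v+s\le k$.
- $J$ consists of any $bs$ members of $(k,n]\setminus O$.
- $Z=(p,n]$, where $p=\min\{n,k+bd\}$.

Add the products of $(D\cup J\cup Z)\setminus O$ to $O$ one at a time. By Lemma 2(i), adding a product that is preceded by at least $t$ members of $O\cap C$ costs at most $\gamma\Lambda F(O)/t$. We apply this bound to each set.

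- $D\setminus O$ has at most $s$ products, and we may take $t=bs$.
- $J$ has $bs\le d/b$ products, and we may take $t=d$.
- $Z\setminus O$ has at most $d$ products. If $Z\neq\emptyset$, then $O$ has $d$ members in $(0,k]$ and at least $bd-d$ in $(k,p]$, so we may take $t=bd$.

The total increase is at most $3\gamma\Lambda F(O)/b\le\varepsilon F(O)/2$.

Let $O'=(O\cup D\cup J\cup Z)\setminus H$. Removing $H$ does not raise $F$. Also $|O'|\ge|O|$, because $J$ is disjoint from $O$ and $|J|=|H|$. With $V=O'\cap(v+s,p]$, we have $O'\cap C=D\cup V\cup Z$.

The set $V$ has at most $d$ members in $(0,k]$ and at most $bd$ in $(k,p]$. Since $b\ge6$ and $s\ge2$,
$$|V|\le(b+1)d\le(b+1)b^2(s+1)\le2b^3s.\qquad\square$$

**Proof of Proposition 2.** There are at most $(n+1)^{4b^2+1}$ sets of kind (a) and at most $(n+1)^{2q+3}(2n+1)^{q\eta^{-2}}$ sets of kind (b). Since $q\eta^{-2}=576\,b^{16}$, the size bound follows.

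If the first alternative of Lemma 4 holds, take $X=O\cap C$. Otherwise take $O'$, $D$, $V$ and $p$ from that lemma. Partition $(v+s,p]$ into intervals $I_1,\dots,I_q$ so that each $V_t=V\cap I_t$ has size $r_t\le\lceil|V|/q\rceil$. Then $\sum_tr_t(r_t-1)\le|V|^2/q$.

Set $O_0=O'$. For $t=1,\dots,q$, let $A_t=O_{t-1}\setminus I_t$, so that $A_t\supseteq D$ and $O_{t-1}=A_t\cup V_t$. Take the score that Lemma 3 provides for $A_t$. Let $X_t$ be the $r_t$ lowest-scoring products of $I_t$, and set $O_t=A_t\cup X_t$.

The total score of $X_t$ is at most that of $V_t$, so
$$\sum_{j\in X_t}\Delta_j(A_t)\le\sum_{j\in V_t}\Delta_j(A_t)+4\kappa\eta r_t.$$
Applying Lemma 2(ii) to both $X_t$ and $V_t$ gives
$$F(O_t)-F(O_{t-1})\le4\kappa\eta r_t+2\gamma^2\Lambda\,\frac{r_t(r_t-1)}{s^2}\,F(D).$$
Sum over $t$ and use $|V|\le2b^3s$, $\gamma\Lambda/b\le\varepsilon/6$ and $\gamma/b\le1/6$:
$$F(O_q)-F(O')\le\Big(\frac{2\gamma\Lambda}{3b}+\frac{8\gamma^2\Lambda}{b^2}\Big)F(D)\le\Big(\frac\varepsilon9+\frac{2\varepsilon}9\Big)F(D)=\frac\varepsilon3F(D).$$
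Because $F(D)\le F(O')\le\frac32F(O)$, the last term is at most $\varepsilon F(O)/2$. Hence $F(O_q)\le(1+\varepsilon)F(O)$.

The set $X=O_q\cap C$ is of kind (b), and $|X|=|O'\cap C|\ge|O\cap C|$. □

**Proof of Theorem 1.** First suppose $c$ is $\Lambda$-regular. Build the list of each category with accuracy $\varepsilon/(2m)$. Among all unions of one candidate per category that contain at least $N-K$ products, choose a union $R$ minimizing $F$. Return $S=\mathcal N\setminus R$.

To bound its cost, start from an optimal unstocked set and apply Proposition 2 to one category after another. No step lowers the size of the set. The result is therefore a feasible union, and its cost is at most $(1+\varepsilon/(2m))^m\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

There are $N^{O(m(\gamma\Lambda m/\varepsilon)^{16})}$ unions. Every inner product and every value of $F$ is computable in polynomial time from the list of orders.

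Cases (i) and (iii) now follow from Lemma 1. In case (ii) we may assume $c\not\equiv0$. Apply the algorithm with accuracy $\varepsilon/3$ to the function $\tilde c$ of Lemma 1(ii) with $\rho=\varepsilon/3$. The true cost of its output is at most $(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

**Proof of Corollary 1.** With $g(x)=1/x$, the weights $\nu$ form a probability distribution. It draws an order conditioned on meeting $D$, a uniform $i\in T\cap D$, and a fair bit $e$.

To sample such an order, first draw the class and the first purchased member of $D$ from their explicit conditional distribution. Then draw the later members of $D$ and all products outside $D$ independently.

The values of $\pi$, and hence of $u_j$, have closed forms. Each inner product is thus the mean of a computable $[0,1]$-valued random variable. By Hoeffding's inequality and a union bound, $O(\eta^{-4}\log N)$ samples per interval estimate all $O(N^4)$ inner products to within $\eta^2$ with probability at least $2/3$. Lemma 3 permits this error.

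Finally, $F(R)$ is the average of $1-\prod_{i\in R}(1-p_{ki})$ over the class distribution, so the candidates can be compared exactly. □

**Proof of Theorem 2.** Take a graph on $\mathcal N$ and an integer $k$. In each construction below, the orders are all sets of one fixed size, with weights in $\{1,\gamma\}$ before normalization. Every ranking is therefore $\gamma$-dominant. By monotonicity, we may assume that any returned assortment has size exactly $K$.

(i) Let $K=k$. Give each edge weight $\gamma$ and every other pair weight $1$. If $S$ spans $e(S)$ edges, it fills orders of total weight $\binom k2+(\gamma-1)e(S)$. Solving (CP) thus decides whether there is a $k$-clique. Distinct costs differ by at least $\gamma-1$, and all costs are at most $\gamma N^2$. A $(1+\varepsilon)$-approximation with $\varepsilon<(\gamma-1)/(\gamma N^2)$ is therefore exact.

(ii) We may assume $k\ge\ell$, since smaller $k$ can be handled by enumeration. Let $K=N-k$. Give each $\ell$-set weight $1$ if it is a clique and weight $\gamma$ otherwise. In units of $c(\ell)$, the cost of an unstocked $k$-set $R$ is the total weight of its $\ell$-subsets. This equals $\binom k\ell$ if $R$ is a clique.

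If $R$ has edge density at most $\zeta$, then at most a fraction $\zeta$ of its $\ell$-subsets are cliques, because a uniform pair in a uniform $\ell$-subset is a uniform pair in $R$. The cost is then at least $(\gamma-(\gamma-1)\zeta)\binom k\ell$. Taking $\zeta=2^{-\sqrt{\log_2N}}\to0$, any constant factor below $\gamma$ would contradict the result quoted in Section 4.3.

(iii) In the construction of (i), the optimal filled weight is $\gamma\binom k2$ if there is a $k$-clique. It is at most $(1+(\gamma-1)\zeta)\binom k2$ if all $k$-sets have density at most $\zeta$. The same contradiction follows. □

The last two proofs share one identity. Let $R$ and $O$ have equal size, with $R\setminus O=\{j_1,\dots,j_d\}$ and $O\setminus R=\{i_1,\dots,i_d\}$. Put
$$A_t=(R\cap O)\cup\{j_1,\dots,j_{t-1}\}\cup\{i_{t+1},\dots,i_d\}.$$
Exchanging one pair at a time gives $F(R)-F(O)=\sum_te_t$, where
$$e_t=\Delta_{j_t}(A_t)-\Delta_{i_t}(A_t)=\sum_{U\subseteq\mathcal N\setminus\{i_t,j_t\}}\big[\mu(U+j_t)-\mu(U+i_t)\big]\,\delta(|U\cap A_t|).\tag{EC.2}$$
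Moreover, if $i$ $\gamma$-dominates $j$ and $i,j\notin A$, then
$$\Delta_j(A)\le\gamma\Delta_i(A).\tag{EC.3}$$
Indeed, orders containing both products contribute equally to the two marginal costs, and the other orders are compared by Definition 1.

**Proof of Theorem 3.** Let $O$ be an optimal unstocked set of size $N-K$. Let $R$ consist of the last $|O\cap C|$ products of each category $C$, so that $\mathcal N\setminus R$ is ranked. Pair the products so that $i_t$ and $j_t$ lie in the same category. Then $i_t$ precedes $j_t$.

For type-I and concave type-II costs, $\delta$ is decreasing, so $\Delta_i(A)$ is decreasing in $A$. By (EC.3),
$$F(R)-F(O)\le(\gamma-1)\sum_t\Delta_{i_t}(\{i_{t+1},\dots,i_d\})=(\gamma-1)F(O\setminus R)\le(\gamma-1)F(O).$$

For a general type-II cost, put $\mu'(T)=\gamma^{-|T\cap(R\setminus O)|}\mu(T)$, and let $F'$ be the corresponding objective. Then $\mu'(U+j_t)\le\mu'(U+i_t)$ for all $U\subseteq\mathcal N\setminus\{i_t,j_t\}$. Applying (EC.2) to $\mu'$ gives $F'(R)\le F'(O)$. Hence
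$$F(R)\le\gamma^LF'(R)\le\gamma^LF'(O)\le\gamma^LF(O).\qquad\square$$

**Proof of Theorem 4.** Apply (EC.2) to $R=\mathcal N\setminus S^{\mathrm{MCI}}$ and $O=\mathcal N\setminus S$. Fix $t$, and write $i,j,A$ for $i_t,j_t,A_t$. Put $x(U)=\pi(U+i)-\pi(U+j)$, with positive and negative parts $x^+$ and $x^-$. The MCI policy stores $i$ and not $j$, so
$$\sum_Ux(U)=\omega_i-\omega_j\ge0.$$
For a size-based cost of either type, (EC.2) then gives
$$e_t\le\bar c\sum_Ux^-(U)\le\bar c\sum_Ux^+(U).\tag{EC.4}$$

(i) If $i$ precedes $j$, then $x^-(U)\le(1-1/\gamma)\pi(U+j)$, so $\sum_Ux^-(U)\le(1-1/\gamma)\omega_j\le(1-1/\gamma)\omega_i$. If $j$ precedes $i$, then $x^+(U)\le(1-1/\gamma)\pi(U+i)$, so $\sum_Ux^+(U)\le(1-1/\gamma)\omega_i$. In both cases $e_t\le(1-1/\gamma)\bar c\,\omega_i$. Summing over $t$ proves (i).

(ii) Take $S$ optimal, and let $T$ be a random order. Let $E_t$ be the event that $T$ contains $i_t$ and none of $i_{t+1},\dots,i_d$. We claim that
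$$e_t\le\theta\big[\mathbb P(i\in T)+\mathbb P(j\in T,\ T\cap O\ne\emptyset)+\mathbb P(E_t)\big].\tag{EC.5}$$

Suppose $i$ precedes $j$. Then $\Delta_j(A)\le\gamma\Delta_i(A)$ and $\Delta_j(A)\le\omega_j\le\omega_i$. Combine these inequalities with weights $1-\theta$ and $\theta$. Since $(1-\theta)\gamma=1+\theta$, we obtain $e_t\le\theta(\omega_i+\Delta_i(A))$. As $\Delta_i(A)\le\mathbb P(E_t)$, (EC.5) holds.

Suppose instead that $j$ precedes $i$. From $\pi(U+i)\le\gamma\pi(U+j)$ we get two bounds:
$$x^+(U)\le\theta\big(\pi(U+i)+\pi(U+j)\big),\qquad x^+(U)\le(1-1/\gamma)\pi(U+i)\le2\theta\,\pi(U+i).$$
In (EC.4), where now $\bar c=1$, use the first bound when $U$ meets $O$ and the second when it does not. In the first case the order $U+j$ meets $O$. In the second case the order $U+i$ belongs to $E_t$. This proves (EC.5).

Now sum (EC.5) over $t$. The products $i_t,j_t$ are all distinct and each $i_t$ lies in $O$. The first two terms therefore total at most $\mathbb E\big[|T|\,\mathbb I(T\cap O\ne\emptyset)\big]\le L\,F(O)$. The events $E_t$ are disjoint and each implies $T\cap O\ne\emptyset$, so the third terms total at most $F(O)$. Thus $F(R)-F(O)\le\theta(L+1)F(O)$.

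(iii) Take two groups $P$ and $Q$ of $n$ products each, and let $K=n$. Give every $L$-set $T$ a weight proportional to $\gamma^{|T\cap Q|}$, with these weights summing to one. Fix $0<y<\theta L$, and give every singleton in $P$ the weight $y/n$. Dividing all weights by $1+y$ gives a demand function. Any ranking that lists $P$ before $Q$ is $\gamma$-dominant.

Among the $L$-sets, the total weight of those with $|T\cap Q|=l$ is proportional to $\binom nl\binom n{L-l}\gamma^l$. As $n\to\infty$, the count $|T\cap Q|$ therefore converges in distribution to a binomial variable with $L$ trials and success probability $\gamma/(\gamma+1)$. In particular, the mean of $|T\cap Q|-|T\cap P|$ tends to $\theta L>y$.

By symmetry within each group, the MCI policy stores $Q$ for all large $n$. Before normalization, its cost tends to $y+1-(\gamma/(\gamma+1))^L$, whereas storing $P$ costs at most $1$. Letting $y$ increase to $\theta L$ completes the proof. □
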